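\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\ee}{\mathbf e}
\newcommand{\fa}{\mathsf a}\newcommand{\fb}{\mathsf b}
\newcommand{\fc}{\mathsf c}\newcommand{\fd}{\mathsf d}
\newcommand{\fh}{\mathsf h}\newcommand{\fr}{\mathsf r}
\newcommand{\fy}{\mathsf y}
\newcommand{\tr}{\rightsquigarrow}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The step sizes for which the outer reflected forward-backward splitting algorithm converges strongly}
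\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The outer reflected forward-backward splitting algorithm of Yu, Zong and Tang converges weakly to a zero of the sum of a maximally monotone operator, a monotone $L$-Lipschitzian operator and a $\beta$-cocoercive operator. We determine for which step sizes this convergence can be strong. For a fixed problem, consider the set of step sizes in $(0,2\beta/(6\beta L+1))$ for which the iterates converge strongly from all initial points. We prove that, in a separable infinite-dimensional Hilbert space, the sets that occur are exactly the $G_\delta$ subsets of this interval. For instance, strong convergence can hold at every irrational step size and fail at every rational one. The Lipschitzian operator can be any prescribed bounded skew operator $B$ such that $B^*B$ is not a multiple of the identity, and this last condition cannot be dropped. In contrast, strong convergence of the forward-backward-half forward and semi-forward-reflected-backward algorithms never depends on the step size within their standard ranges. As applications, we obtain the same behavior for a primal-dual algorithm and for the Douglas-Rachford algorithm.

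\section{Introduction}

Splitting algorithms solve a monotone inclusion by treating each of its operators separately. In infinite-dimensional spaces their convergence theorems usually give only weak convergence, and it matters whether a suitable algorithm or step size will give convergence in norm. We study this question for the following problem.

\textbf{Problem 1.} On a real Hilbert space $H$, let $A$ be maximally monotone, let $B:H\to H$ be monotone and $L$-Lipschitzian, and let $C:H\to H$ be $\beta$-cocoercive. Put $M=A+B+C$ and assume that $\zer M\neq\emptyset$. The task is to
\begin{equation}
\textrm{find } x\in H \textrm{ such that } 0\in Ax+Bx+Cx.
\end{equation}

Brice\~no-Arias and Davis \cite{BD} solved Problem 1 by the forward-backward-half forward splitting (FBHFS) algorithm
\begin{equation}\label{fbhf}
p_k=J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k),\quad x_{k+1}=p_k-\lambda(Bp_k-Bx_k),
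\qquad \lambda^2L^2+\tfrac{\lambda}{2\beta}<1.
\end{equation}
The semi-forward-reflected-backward splitting (SFRBS) algorithm of Malitsky and Tam \cite{MT} needs only one new value of $B$ per iteration:
\begin{equation}\label{sfrb}
x_{k+1}=J_{\lambda A}(x_k-2\lambda Bx_k+\lambda Bx_{k-1}-\lambda Cx_k),
\qquad 2\lambda L+\tfrac{\lambda}{2\beta}<1.
\end{equation}
For linear $B$, it coincides with the semi-reflected algorithm of Cevher and V\~u \cite{CV}. Yu, Zong and Tang \cite{YZT}, extending the shadow Douglas-Rachford method of Csetnek, Malitsky and Tam \cite{CMT}, placed the reflection outside the resolvent. Their outer reflected forward-backward splitting (ORFBS) algorithm is
\begin{equation}\label{orfb}
x_{k+1}=J_{\lambda A}(x_k-\lambda Bx_k-\lambda Cx_k)-\lambda(Bx_k-Bx_{k-1}),
\qquad \lambda<\bar\lambda:=\frac{2\beta}{6\beta L+1}.
\end{equation}
We call $\lambda>0$ \emph{admissible} for one of these algorithms if it satisfies the inequality displayed with it. Theorem 3.1 of \cite{YZT} shows that $\{x_k\}$ and $\{Bx_k\}$ in \eqref{orfb} converge weakly. Its hypotheses imply $\lambda L+\lambda/(2\beta)<1/6$, so all the step sizes covered there are admissible. Among later results, \cite{QGZT} extends \eqref{orfb} to nonlinear kernels with momentum, and \cite{Shehu} proves that the bound in \eqref{sfrb} is sharp when $C$ is absent.

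It has long been known that weak convergence need not be strong. Examples are due to Genel and Lindenstrauss \cite{GL} for averaged operators, Baillon \cite{Baillon} for gradient flows, G\"uler \cite{Guler} for the proximal point algorithm, and Hundal \cite{Hundal} for alternating projections; see also \cite{BMR,BT}. The closest works to ours are those of B\`ui and Combettes \cite{BuiC} and of B\`ui, Luo and Wang \cite{BLW}, who treat the Douglas-Rachford algorithm. These examples exhibit an iteration that fails to converge strongly. When $B=C=0$, all of \eqref{fbhf}--\eqref{orfb} become the proximal point algorithm, so G\"uler's example applies to them. However, it does not distinguish between these algorithms or between their step sizes.

The aim of this paper is to show that the position of the reflection changes the answer. Call an algorithm \emph{strongly convergent}, for a given problem and step size, if its iterates converge in norm for all initial points. For admissible step sizes we prove the following.
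\begin{itemize}
\item The FBHFS and SFRBS algorithms are either both strongly convergent at every step size, or neither is at any step size (Theorem \ref{thm-comp}).
\item If $H$ is separable, the step sizes at which the ORFBS algorithm is strongly convergent form a $G_\delta$ set (Theorem \ref{thm-comp}).
\item If $H$ is infinite-dimensional, every $G_\delta$ subset of $(0,\bar\lambda)$ occurs, together with either behavior of the other two algorithms. At the remaining step sizes, strong convergence fails on an open dense set of initial points. Here $A$ is the normal cone of a subspace, $C$ is a gradient, and $B$ is any prescribed bounded skew operator with $B^*B\notin\mathbb RI$ (Theorem \ref{thm-main}).
\end{itemize}
Thus the weak convergence in \cite{YZT} cannot be improved even on problems that the other two algorithms always solve in norm. There are also problems on which only the outer reflected algorithm is strongly convergent.

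We use two known ideas. One is to compare two evolutions by restarting the first from a late state of the second; see \cite{Passty,Guler} and \cite[Section 8]{PS}. The other, from \cite{Hundal}, is to turn a vector through a right angle by many small projections at almost no loss of length. Our construction adds a mechanism that records the step size in the iterate and then shortens the iterate only if the step size lies in a chosen interval.

Section 2 collects the tools. Section 3 contains the comparison of the algorithms, the construction and the main theorem. Section 4 treats the primal-dual algorithm of \cite{YZT} and the Douglas-Rachford algorithm. Section 5 lists some remaining questions.

\section{Preliminaries}

Our notation follows \cite{BC}. In particular, $J_{\lambda A}=(I+\lambda A)^{-1}$, $N_V$ is the normal cone operator of $V$, and $t_+=\max\{t,0\}$. A bounded linear operator $B$ is \emph{skew} if $B^*=-B$. For a bounded, self-adjoint, strongly positive operator $P$ we put $\|x\|_P=\ip{Px}{x}^{1/2}$. A $G_\delta$ set is a countable intersection of open sets.

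\begin{lemma}[{\cite[Chapters 4 and 5]{BC}}]\label{lem-fne}
Let $T:H\to H$ be firmly nonexpansive and let $\bar x\in\Fix T$. Then $\|Tx-\bar x\|^2+\|Tx-x\|^2\le\|x-\bar x\|^2$ for all $x$, and $\{T^kx\}$ converges weakly to a fixed point. It converges strongly if and only if $\inf_k\dist(T^kx,\Fix T)=0$.
\end{lemma}

The last infimum is a $1$-Lipschitzian function of $x$. Hence it suffices to check strong convergence on a dense set of initial points.

We apply Lemma \ref{lem-fne} to two operators. The first is $(P+\gamma M)^{-1}P$ with $\gamma>0$, which is firmly nonexpansive for $\|\cdot\|_P$. For $P=I$ it defines the proximal point algorithm. The second is the Douglas-Rachford operator \cite{LM}
\begin{equation}\label{dr}
R_\lambda=I-J_{\lambda B}+J_{\lambda(A+C)}(2J_{\lambda B}-I),\qquad \Fix R_\lambda=(I+\lambda B)(\zer M).
\end{equation}

\begin{lemma}[\cite{Guler}]\label{lem-guler}
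Let $f$ be convex and continuously differentiable with $\min f=f(0)=0$, and let $T=(P+\gamma\nabla f)^{-1}P$. Then $f(T^kx)\le\|x\|_P^2/(2\gamma k)$ for all $k\ge1$.
\end{lemma}

\begin{lemma}\label{lem-ppa}
If the proximal point algorithm for $M$ is strongly convergent for one step size $\lambda>0$, then it is strongly convergent for every step size $\gamma>0$.
\end{lemma}

\begin{proof}
Take orbits $\{x_k\}$ and $\{x_k'\}$ with step sizes $\lambda$ and $\gamma$ and with $x_0=x_0'$. Interpolate them linearly, so that $x(k\lambda)=x_k$ and $x'(k\gamma)=x_k'$. Between nodes we have $-\dot x\in M(x+\sigma\dot x)$ and $-\dot x'\in M(x'+\sigma'\dot x')$, where $\sigma\in(0,\lambda)$ and $\sigma'\in(0,\gamma)$ are the times to the next nodes. By monotonicity,
\[
\frac{d}{dt}\|x-x'\|^2\le-2\ip{\dot x-\dot x'}{\sigma\dot x-\sigma'\dot x'}
\le(\lambda-2\sigma)\|\dot x\|^2+\frac{(\lambda+\gamma)^2}{\lambda}\|\dot x'\|^2 .
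\]
The first term on the right has integral zero over each $[k\lambda,(k+1)\lambda]$. Put $E=\int_0^\infty\|\dot x'\|^2=\gamma^{-1}\sum_k\|x'_{k+1}-x_k'\|^2<\infty$. Then $\|x_k-x'(k\lambda)\|^2\le(\lambda+\gamma)^2E/\lambda$. Also $\|x'(t)-x'(k\lambda)\|^2\le\lambda E$ for $|t-k\lambda|\le\lambda$. Since $\{x_k\}$ converges, $\limsup_{k,l\to\infty}\|x_k'-x_l'\|=O(\sqrt E)$. Applying this to tails of $\{x_k'\}$ makes $E$ arbitrarily small.
\end{proof}

\begin{definition}
The set $\cS=\cS(A,B,C)\subseteq[0,\infty)$ is defined as follows. A number $\lambda>0$ belongs to $\cS$ if all orbits of $R_\lambda$ converge strongly. The number $0$ belongs to $\cS$ if the proximal point algorithm for $M$ is strongly convergent.
\end{definition}

\section{Main results and convergence analysis}

\subsection{Comparison of the algorithms}

Fix $\lambda>0$ and put $\ell=\lambda L$ and $\kappa=\lambda/(2\beta)$. In this subsection, $K$ denotes constants that depend only on $\ell$ and $\kappa$. Let $z\in H$ and $w=(u,e,g)\in H^3$. We call $(z,w)$ an \emph{inner step} if, for some $p\in H$,
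\begin{equation}\label{inner}
-u\in\lambda\big(Ap+Bp+C(p-g)\big),\qquad z+u+e=p.
\end{equation}
We call it an \emph{outer step} if, for some $p\in H$,
\begin{equation}\label{outer}
-u\in\lambda\big(Ap+B(p-u)+C(p-g)\big),\qquad z+u+e=p+\lambda B(p-u).
\end{equation}
An inner or outer \emph{chain} is a sequence of steps $(z_k,w_k)$ of that kind with $z_{k+1}=z_k+u_k$. Define
\[
Q(w)=\kappa\|g\|^2-\|u+e\|^2+\|e\|^2 .
\]

\begin{lemma}\label{lem-chain}
Suppose that a chain satisfies, for some $b\ge0$ and some $c=c(\ell,\kappa)>0$,
\begin{equation}\label{diss}
\sum_{k<N}Q(w_k)\le b-c\sum_{k<N}\|w_k\|^2\qquad\textrm{for all }N.
\end{equation}
Then $\sum_k\|w_k\|^2<\infty$, and every chain $(z_k',w_k')$ of the same kind satisfies
\begin{equation}\label{comp}
\sup_k\|z_k-z_k'\|^2\le\|z_0-z_0'\|^2+b+K\sum_k\|w_k'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take two steps of the same kind and write $\Delta$ for differences of corresponding quantities. Thus $\Delta B$ and $\Delta C$ are the differences of the values of $B$ and $C$ that occur in \eqref{inner} or \eqref{outer}. Cocoercivity gives
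\[
\ip{\Delta C}{\Delta p}\ge\beta\|\Delta C\|^2+\ip{\Delta C}{\Delta g}\ge-\|\Delta g\|^2/(4\beta).
\]
Monotonicity of $B$ gives $\ip{\Delta B}{\Delta p}\ge0$ for inner steps and $\ip{\Delta B}{\Delta p}\ge\ip{\Delta B}{\Delta u}$ for outer steps. Since $A$ is monotone, in both cases $2\ip{\Delta u}{\Delta z+\Delta u+\Delta e}\le\kappa\|\Delta g\|^2$. Equivalently,
\begin{equation}\label{basic}
\|\Delta z+\Delta u\|^2\le\|\Delta z\|^2+Q(\Delta w).
\end{equation}
A zero $\bar x$ of $M$ gives a constant chain with $w=0$, namely $z=\bar x$ or $z=\bar x+\lambda B\bar x$. Summing \eqref{basic} against this chain and using \eqref{diss}, we get $\sum_k\|w_k\|^2<\infty$. Since $Q$ is a bounded quadratic form, $Q(w-w')\le Q(w)+c\|w\|^2+K\|w'\|^2$. Summing \eqref{basic} again gives \eqref{comp}.
\end{proof}

\begin{theorem}\label{thm-comp}
In the setting of Problem 1, the following hold.

\emph{(i)} The FBHFS algorithm with any admissible step size is strongly convergent if and only if $0\in\cS$. The same is true of the SFRBS algorithm.

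\emph{(ii)} The ORFBS algorithm with $\lambda\in(0,\bar\lambda)$ is strongly convergent if and only if $\lambda\in\cS$. For every initial pair, the points $z_k=x_k+\lambda Bx_{k-1}$ satisfy
\begin{equation}\label{almost}
\lim_{n\to\infty}\sup_k\|z_{n+k}-R_\lambda^kz_n\|=0 .
\end{equation}

\emph{(iii)} If $B$ is skew and $\lambda>0$, then $\lambda\in\cS$ if and only if the following iteration is strongly convergent:
\begin{equation}\label{metric}
(I+\lambda^2B^*B)(x_k-x_{k+1})\in\lambda Mx_{k+1}.
\end{equation}

\emph{(iv)} If $H$ is separable, then $\cS$ is a $G_\delta$ set.
\end{theorem}

\begin{proof}
Put $s_k=x_{k+1}-x_k$ and $d_k=\lambda(Bx_k-Bx_{k-1})$, so that $\|d_k\|\le\ell\|s_{k-1}\|$. Substitution in \eqref{inner} and \eqref{outer} shows that the algorithms generate the following chains.
\begin{center}\small
\begin{tabular}{l|l|l|l|l}
\hline
Algorithm & Kind & $z_k$ & $p$ & $w_k=(u_k,e_k,g_k)$\\ \hline
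Proximal point & inner & $x_k$ & $x_{k+1}$ & $(s_k,\ 0,\ 0)$\\
FBHFS & inner & $x_k$ & $p_k$ & $(s_k,\ \lambda(Bp_k-Bx_k),\ p_k-x_k)$\\
SFRBS & inner & $x_k-d_k$ & $x_{k+1}$ & $(s_k+d_k-d_{k+1},\ d_{k+1},\ s_k)$\\ \hline
Douglas-Rachford & outer & $R_\lambda^kz_0$ & $J_{\lambda B}z_k+u_k$ & $(z_{k+1}-z_k,\ 0,\ 0)$\\
ORFBS & outer & $x_k+\lambda Bx_{k-1}$ & $x_{k+1}+d_k$ & $(s_k+d_k,\ d_k,\ s_k+d_k)$\\
\eqref{metric}, $B$ skew & outer & $x_k+\lambda Bx_k$ & $x_{k+1}$ & $(s_k+\lambda Bs_k,\ -\lambda Bu_k,\ 0)$\\ \hline
\end{tabular}
\end{center}
The last row uses $(I-\lambda B)(I+\lambda B)=I+\lambda^2B^*B$.

We verify \eqref{diss} by versions of the energy estimates in \cite{BD,MT,CMT,YZT}. In the first, fourth and sixth rows, $Q(w_k)=-\|u_k\|^2$ and $\|w_k\|\le K\|u_k\|$. For FBHFS we have $u_k+e_k=g_k$, so $Q(w_k)\le-(1-\kappa-\ell^2)\|g_k\|^2$ and $\|w_k\|\le K\|g_k\|$. In these four cases \eqref{diss} holds with $b=0$.

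For SFRBS, the bounds $2|\ip{s_k}{d_k}|\le\ell(\|s_k\|^2+\|s_{k-1}\|^2)$ and $\|d_N\|^2\le\ell\|s_{N-1}\|^2$ give
\begin{align*}
\sum_{k<N}Q(w_k)&=\|d_N\|^2-\|d_0\|^2-\sum_{k<N}\big((1-\kappa)\|s_k\|^2+2\ip{s_k}{d_k}\big)\\
&\le\ell\|s_{-1}\|^2-(1-\kappa-2\ell)\sum_{k<N}\|s_k\|^2 .
\end{align*}
For ORFBS, put $\theta=1-\kappa$, so that $3\ell<\theta<1$. Young's inequality gives
\begin{align*}
Q(w_k)&=-\theta\|s_k\|^2-2(\theta+1)\ip{s_k}{d_k}-(\theta+2)\|d_k\|^2\\
&\le-\frac\theta3\|s_k\|^2+\frac{\theta^2+2\theta+3}{2\theta}\|d_k\|^2
\le-\frac\theta3\|s_k\|^2+\frac{3\ell^2}{\theta}\|s_{k-1}\|^2,
\end{align*}
and $3\ell^2/\theta<\theta/3$. For both algorithms $\|w_k\|^2\le K(\|s_k\|^2+\|s_{k-1}\|^2)$. Hence \eqref{diss} holds with
\begin{equation}\label{b}
b=K\|x_0-x_{-1}\|^2 .
\end{equation}
Taking $x_{-1}=x_0$ where needed, each algorithm generates a chain with $b=0$ from any prescribed $z_0\in H$.

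Now take two algorithms of the same kind, and let $(z_k',w_k')$ be a chain of the second. Start the first at $z_0=z_n'$ with $b=0$. By Lemma \ref{lem-chain},
\[
\sup_k\|z_k-z_{n+k}'\|^2\le K\sum_{k\ge n}\|w_k'\|^2\to0\qquad(n\to\infty).
\]
This proves \eqref{almost}. It also shows that $\{z_k'\}$ is a Cauchy sequence if all chains of the first algorithm converge strongly. Finally, $\{z_k\}$ converges strongly if and only if $\{x_k\}$ does. For SFRBS and ORFBS this follows from $d_k\to0$ and from $x_k=z_k+d_k$ and $x_k=J_{\lambda B}(z_k+d_k)$, respectively. Together with Lemma \ref{lem-ppa}, this proves (i)--(iii).

For (iv), let $D$ be a countable dense subset of $H$. By Lemma \ref{lem-fne},
\[
\cS\setminus\{0\}=\bigcap_{z\in D}\ \bigcap_{m\ge1}\ \bigcup_{k\ge0}\ \bigcup_{x\in\zer M}
\big\{\lambda>0:\|R_\lambda^kz-x-\lambda Bx\|<1/m\big\}.
\]
The sets in braces are open because resolvents are jointly continuous in the index and the argument. Adding the point $0$ to a $G_\delta$ set gives a $G_\delta$ set.
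\end{proof}

\begin{remark}
Remark 3.2 of \cite{YZT} notes that a fixed point analysis of \eqref{orfb} is missing. Formula \eqref{almost} supplies one through $R_\lambda$. For example, if $A$, $B$ and $C$ are odd, then $R_\lambda$ is odd and firmly nonexpansive, so its orbits converge strongly \cite{BBR}. The ORFBS algorithm is then strongly convergent for all $\lambda\in(0,\bar\lambda)$. In particular, the examples below cannot be entirely linear.
\end{remark}

\subsection{A convex function that detects a parameter}

Fix a $G_\delta$ set $\Sigma\subseteq(0,3/2]$. We construct a convex function on $\ell^2$ whose proximal iteration is strongly convergent exactly when one coordinate has metric weight $1/q$ with $q\in\Sigma$.

\textbf{The tests.} For $q\in(0,3/2]$ put $\phi(q)=\arctan(\sqrt{q+1}/2)\in(0,\pi/4)$. There are $\phi_n\in(0,1)$ and $\varepsilon_n\in[0,1/2]$, $n\ge1$, such that $\delta_n(q)=(\cos(\phi(q)-\phi_n)-\cos\varepsilon_n)_+^2$ satisfies
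\begin{equation}\label{tests}
\sum_n\delta_n(q)=\infty\quad\textrm{if }q\in\Sigma,\qquad
\delta_n(q)=0\textrm{ for all large }n\quad\textrm{if }q\notin\Sigma .
\end{equation}
To see this, write $\phi(\Sigma)=\bigcap_mO_m$ with decreasing open sets $O_m\subseteq(0,1)$. Cover $O_m$ by countably many compact intervals. Choose them so that they can be enlarged to open intervals in $O_m$, with each point lying in only finitely many of the enlarged intervals. If an open interval has center $\phi_n$ and radius $\varepsilon_n$, then $\delta_n(q)>0$ exactly when it contains $\phi(q)$. Repeat each open interval finitely often, so that its copies contribute at least $1$ on the corresponding compact interval. Enumerating all the copies for all $m$ gives \eqref{tests}. If there are only finitely many, pad the sequence with $\varepsilon_n=0$.

\textbf{The inequalities.} Sans serif letters denote coordinates of $\ell^2=\ell^2(\{0,1,\dots\})$, and linear forms are identified with vectors. The coordinate of index $0$ is $\fy$. We list linear forms in stages $n=1,2,\dots$. Let $j_n$ be the number of forms in the first $n$ stages, with $j_0=0$. In stage $n$ put
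\[
N=n^24^{j_{n-1}},\qquad m=2^nN .
\]
This stage has its own coordinates $\fh_n$, $\fr$ and $\fa_i,\fb_i,\fc_i,\fd_i$ for $1\le i\le N$. We suppress the index $n$ except in $\fh_n$. Every coordinate other than $\fy$ belongs to exactly one stage. Let $\ee_n$ be the basis vector of the coordinate $\fh_n$. Put $\bar\fa=N^{-1/2}\sum_i\fa_i$, and define $\bar\fb$ and $\bar\fc$ likewise.

The \emph{transfer} $\alpha\tr\alpha'$ is the list of the $m$ forms
\[
\alpha\sin\theta_l-\alpha'\cos\theta_l,\qquad\theta_l=\frac{l\pi}{2m},\quad l=1,\dots,m .
\]
All of them are nonpositive wherever $\alpha\le0\le\alpha'$. Stage $n$ consists of the following forms, in this order.
\begin{itemize}
\item[(a)] The transfer $\fh_n\tr\fr+\bar\fa$.
\item[(b)] For $i=1,\dots,N$ in turn, the three transfers
$\fa_i\tr\fy+\fb_i+2\fc_i$, \ $\fy+\fb_i\tr\fd_i$, \ $\fd_i\tr-\fb_i$.
\item[(c)] The form $\bar\fc\cos\phi_n-\bar\fb\sin\phi_n-\fr\cos\varepsilon_n$.
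\item[(d)] The three transfers $-\bar\fb\tr\fh_{n+1}$, \ $\bar\fc\tr\fh_{n+1}$, \ $\fr\tr\fh_{n+1}$.
\item[(e)] Each coordinate of stage $n$ and its negative, then $-\fh_{n+1}$, then $\fy$ and $-\fy$.
\end{itemize}
Let $\nu_j$ be the $j$th form of the whole list, scaled to norm one. Put $\tau_j=2^{-j}$ if $\nu_j$ involves $\fy$, and $\tau_j=0$ otherwise. By \emph{inequality $j$} we mean $\ip{\nu_j}{x}\le\tau_j$. Define
\begin{equation}\label{f}
f(x)=\frac12\sum_{j\ge1}4^{-j^2}\big(\ip{\nu_j}{x}-\tau_j\big)_+^2 .
\end{equation}
This function is convex, and its gradient is $1$-Lipschitzian and hence $1$-cocoercive. By (e), its only minimizer is $0$. Since $\fh_n$ occurs only in stages $n-1$ and $n$,
\begin{equation}\label{flat}
\lim_{n\to\infty}\sup_x\|\nabla f(x+\rho\ee_n)-\nabla f(x)\|=0\qquad\textrm{for every }\rho>0.
\end{equation}

The weights in \eqref{f} make the iteration enforce the inequalities one after another. Part (a) splits off $N$ small pieces of the iterate. Part (b) passes each piece through $\fy$, which records $q$ as the angle $\phi(q)$. The pieces are small enough not to violate older inequalities involving $\fy$. Part (c) tests the angle, (d) reassembles the pieces, and (e) removes any remainder.

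\textbf{The iteration.} For a coordinate of index $i\ge1$, put $\eta_i=2^{-j}$, where $\nu_j$ is the last form involving it. Consider any
\begin{equation}\label{P}
P=\diag(1/q,\pi_1,\pi_2,\dots),\qquad q\in(0,3/2],\quad \pi_i>0,\quad\sup_i|\pi_i-1|/\eta_i<\infty .
\end{equation}
Let $\gamma>0$ and $T=(P+\gamma\nabla f)^{-1}P$. Then $T0=0$, and $T$ is nonexpansive for $\|\cdot\|_P$. Put $\bar P=\diag(1/q,1,1,\dots)$, and let $\Pi_j$ be the projection onto $\{x:\ip{\nu_j}{x}\le0\}$ in the norm $\|\cdot\|_{\bar P}$. We allot $k_j=4^{j^2+j}$ iterations to inequality $j$. In the rest of this subsection, $K$ denotes constants that depend only on $P$ and $\gamma$.

\begin{lemma}\label{lem-phase}
If $x$ and $\Pi_jx$ satisfy inequalities $1,\dots,j-1$, then
$\|T^{k_j}x-\Pi_jx\|_P\le K2^{-j}(1+\|x\|)$.
\end{lemma}

\begin{proof}
Put $\omega=\ip{\nu_j}{\bar P^{-1}\nu_j}\ge\min\{q,1\}$ and $\vartheta=(1+\gamma\omega4^{-j^2})^{-1}$, and define
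\[
\xi_k=x-\frac{(\ip{\nu_j}{x}-\tau_j)_+}{\omega}\,(1-\vartheta^k)\,\bar P^{-1}\nu_j .
\]
These points move monotonically along the segment from $x$ to $\Pi_jx$, so they satisfy inequalities $1,\dots,j-1$. Direct calculation gives
$\bar P(\xi_k-\xi_{k+1})=\gamma4^{-j^2}(\ip{\nu_j}{\xi_{k+1}}-\tau_j)_+\nu_j$.
Hence $\xi_{k+1}=T(\xi_k+P^{-1}\zeta_k)$, where
\[
\zeta_k=(P-\bar P)(\xi_{k+1}-\xi_k)+\gamma\sum_{i>j}4^{-i^2}(\ip{\nu_i}{\xi_{k+1}}-\tau_i)_+\nu_i .
\]
On the support of $\nu_j$, the operator $P-\bar P$ has norm at most $K2^{-j}$. The segment has length at most $K\|x\|$. Therefore
\[
\|T^{k_j}x-\xi_{k_j}\|_P\le K\sum_{k<k_j}\|\zeta_k\|\le K\big(2^{-j}+k_j4^{-(j+1)^2}\big)\|x\|\le K2^{-j}\|x\| .
\]
Finally, $\|\xi_{k_j}-\Pi_jx\|_P\le K(\tau_j+\vartheta^{k_j}\|x\|)$, and $\vartheta^{k_j}\le4^{-j}/(\gamma\omega)$ by Bernoulli's inequality.
\end{proof}

For a form $\alpha$ put $|\alpha|=\ip{\alpha}{\bar P^{-1}\alpha}^{1/2}$ and $\hat\alpha=\bar P^{-1}\alpha/|\alpha|$. In each of our transfers, $\alpha$ and $\alpha'$ have disjoint supports and $|\alpha|,|\alpha'|\in[1,3]$. Thus $\hat\alpha$ and $\hat\alpha'$ are $\bar P$-orthonormal.

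\begin{lemma}\label{lem-transfer}
Let a transfer $\alpha\tr\alpha'$ occupy the set $J$ of $m$ consecutive indices. Let $x=x^\perp+s_0\hat\alpha+t_0\hat\alpha'$, where $\alpha(x^\perp)=\alpha'(x^\perp)=0$ and $s_0,t_0\ge0$. Put $R=(s_0^2+t_0^2)^{1/2}$. Suppose that all inequalities preceding the transfer hold on the rectangle
\[
\{x^\perp+s\hat\alpha+t\hat\alpha':\ 0\le s\le s_0,\ t_0\le t\le R\}.
\]
Then, with $k=\sum_{j\in J}k_j$,
\[
\|T^kx-(x^\perp+R\hat\alpha')\|_P\le K(1+\|x\|)\Big(\frac1m+\sum_{j\in J}2^{-j}\Big).
\]
\end{lemma}

\begin{proof}
Use polar coordinates in the quadrant $s,t\ge0$. The $l$th form is nonpositive where the angle is at least $\psi_l$, with $\tan\psi_l=(|\alpha|/|\alpha'|)\tan\theta_l$. Here $\psi_0=0$, $\psi_m=\pi/2$ and $0<\psi_l-\psi_{l-1}\le3\pi/(2m)$. Let $\psi$ be the angle of $(s_0,t_0)$, chosen as $0$ if $R=0$. Let $x^l$ be the point of radius $R$ and angle $\max\{\psi,\psi_l\}$. Then $x^0=x$ and $x^m=x^\perp+R\hat\alpha'$.

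If $\psi\ge\psi_l$, the $l$th projection fixes $x^{l-1}=x^l$. Otherwise it sends $x^{l-1}$ to the point of angle $\psi_l$ and radius $R\cos(\psi_l-\max\{\psi,\psi_{l-1}\})$, which is within $KR/m^2$ of $x^l$. The projection does not increase $s$ or decrease $t$. So both $x^{l-1}$ and its projection lie in the rectangle, and both have angle at least $\psi_{l-1}$. Lemma \ref{lem-phase} therefore applies at $x^{l-1}$. The errors add because $T$ is nonexpansive.
\end{proof}

Let $U_n$ be the power of $T$ with exponent $\sum_{j_{n-1}<j\le j_n}k_j$.

\begin{lemma}\label{lem-stage}
For $0\le\rho\le n$,
\begin{equation}\label{loss}
\|U_n(\rho\ee_n)\|_P\le\big(1-\delta_n(q)/8\big)\rho+K2^{-n}(1+\rho).
\end{equation}
If in addition $\delta_n(q)=0$, then
\begin{equation}\label{pass}
\|U_n(\rho\ee_n)-\rho\ee_{n+1}\|_P\le K2^{-n}(1+\rho).
\end{equation}
\end{lemma}

\begin{proof}
We follow an ideal point that starts at $\rho\ee_n$. A transfer replaces it by the point $x^\perp+R\hat\alpha'$ of Lemma \ref{lem-transfer}, and a form in (c) or (e) replaces it by its projection. Its $\bar P$-norm never exceeds $\rho$. As long as the hypotheses of Lemmas \ref{lem-phase} and \ref{lem-transfer} hold, its distance from the corresponding true iterate is at most
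\begin{equation}\label{err}
K(1+\rho)\Big(\frac{3N+4}{m}+2^{-j_{n-1}}\Big)\le K2^{-n}(1+\rho).
\end{equation}
We now check these hypotheses. Put $t=\rho/\sqrt{2N(q+5)}$ and $t'=t\sqrt{q+1}$. Since $q\le3/2$,
\begin{equation}\label{slack}
qt\le t'\le4t,\qquad qt\le\rho/\sqrt N\le2^{-j_{n-1}} .
\end{equation}
At every point considered below, the coordinates of earlier stages vanish, $\fh_n\ge0$, and $0\le\fy\le qt$. The coefficient of $\fh_n$ in any form of an earlier stage is nonpositive. By \eqref{slack} and the choice of $\tau_j$, all inequalities of earlier stages therefore hold.

\emph{Part (a)} ends with $\fh_n=0$, $\fr=\rho/\sqrt2$ and $\fa_i=\rho/\sqrt{2N}$. From then on $\fh_n=0$ and $\fr,\fa_i\ge0$, so its inequalities remain valid.

\emph{Part (b).} Suppose that $\fy=0$ when the index $i$ is reached, as is the case for $i=1$. The three transfers move $(\fa_i,\fy,\fb_i,\fc_i,\fd_i)$ as follows:
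\[
(t\sqrt{q+5},0,0,0,0)\mapsto(0,qt,t,2t,0)\mapsto(0,0,0,2t,t')\mapsto(0,0,-t',2t,0).
\]
In particular, $\fy$ returns to $0$. The inequalities of these transfers are implied, respectively, by
\begin{equation}\label{three}
\fa_i\le0\le\fy+\fb_i+2\fc_i,\qquad \fy+\fb_i\le0\le\fd_i,\qquad \fd_i\le0\le-\fb_i .
\end{equation}
On the second rectangle, $\fa_i=0$ and $\fy,\fb_i,\fc_i\ge0$, so the first condition holds. On the third rectangle, $\fa_i=\fy=0$, $\fc_i=2t$, $-t'\le\fb_i\le0$ and $\fd_i\ge0$, so the first two hold. While later indices are processed, only $\fy\in[0,qt]$ varies in \eqref{three}, and all three conditions hold by \eqref{slack}.

After (b), all the $\fb_i$ are equal, all the $\fc_i$ are equal, and
\[
(\fr,\bar\fc,-\bar\fb)=\frac{\rho}{\sqrt2}\big(1,\cos\phi(q),\sin\phi(q)\big).
\]
All other coordinates vanish. From now on only $\fr$, $\bar\fc$, $\bar\fb$ and $\fh_{n+1}$ change, and the inequalities of (a) and (b) hold whenever
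\begin{equation}\label{cone}
\fr\ge0,\qquad0\le-\bar\fb\le2\bar\fc .
\end{equation}

\emph{Part (c).} Before scaling, this form has norm in $[1,\sqrt2]$. Its positive part at the ideal point is $\rho\sqrt{\delta_n(q)/2}$, and $\sqrt{\delta_n(q)}\le1-\cos(1/2)\le1/8$. So the projection moves the point by at most $\rho/(8\sqrt2)$. This preserves \eqref{cone}, because $\sin\phi(q)\ge1/\sqrt5>1/8$ and $2\cos\phi(q)-\sin\phi(q)>1/\sqrt2>3/8$. The squared norm of the projected point is at most $\rho^2(1-\delta_n(q)/4)$. This point is supported on coordinates of stage $n$, where $|\pi_i-1|\le K2^{-n}$. Since further iterations do not increase $\|\cdot\|_P$, \eqref{err} gives \eqref{loss}.

\emph{Parts (d) and (e).} Suppose that $\delta_n(q)=0$, so that (c) does not move the point. The transfers in (d) reduce $-\bar\fb$, then $\bar\fc$, then $\fr$ to zero, while $\fh_{n+1}$ increases to $\rho$. Because of this order, \eqref{cone} and the inequality in (c) hold on all three rectangles. The inequalities of each completed transfer also remain valid. The final point $\rho\ee_{n+1}$ satisfies all inequalities up to $j_n$ and is fixed by the projections in (e). Now \eqref{err} gives \eqref{pass}.
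\end{proof}

\begin{proposition}\label{prop}
Let $P$ satisfy \eqref{P} and let $\gamma>0$.

\emph{(i)} If $q\in\Sigma$, then $T^kx\to0$ for every $x\in\ell^2$.

\emph{(ii)} If $q\notin\Sigma$, then $\lim_{n\to\infty}\sup_k\big|\,\|T^k(\rho\ee_n)\|_P-\rho\,\big|=0$ for every $\rho>0$. In particular, some orbits do not converge strongly.
\end{proposition}

\begin{proof}
(i) We may assume that $x$ has finite support. Let $n$ be large, and put $j=j_{n-1}\ge n-1$ and $\xi_n=U_{n-1}\cdots U_1x$. Then $\xi_n=T^kx$ with $k_j\le k\le2k_j$. By Lemma \ref{lem-guler},
\[
\sum_{i\le j}\big(\ip{\nu_i}{\xi_n}-\tau_i\big)_+^2\le2\cdot4^{j^2}f(\xi_n)\le K4^{-j}\|x\|^2 .
\]
Apply this to the forms in (e). It shows that the component of $\xi_n$ in the coordinates of stages $1,\dots,n-1$ has norm $O(2^{-j})$. The same bound holds for $|\fy(\xi_n)|$ and for the negative part of $\fh_n(\xi_n)$. The remaining coordinates vanish at $x$ and do not occur in $\nu_1,\dots,\nu_j$. As $P$ is diagonal, each iteration changes that component by at most $K4^{-(j+1)^2}\|x\|$, for a total of $O(4^{-j})$.

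Thus $\|\xi_n-\rho_n\ee_n\|_P=O(2^{-n})$ for a bounded sequence $\rho_n\ge0$, and $\rho_n=\|\xi_n\|_P+O(2^{-n})$. By \eqref{loss},
\[
\|\xi_{n+1}\|_P\le\big(1-\delta_n(q)/8\big)\|\xi_n\|_P+O(2^{-n}).
\]
Hence $\sum_n\delta_n(q)\|\xi_n\|_P<\infty$. By \eqref{tests}, the nonincreasing sequence $\|T^kx\|_P$ tends to $0$.

(ii) For large $n$ and all $n'>n$, \eqref{tests} and \eqref{pass} give
$\|U_{n'-1}\cdots U_n(\rho\ee_n)-\rho\ee_{n'}\|_P\le K2^{-n}(1+\rho)$.
The claim follows because $\|\ee_n\|_P\to1$ and $\|\cdot\|_P$ is nonincreasing along orbits. The only possible strong limit is $0$.
\end{proof}

\subsection{The main theorem}

We first note that, for skew $B$, the ORFBS iterates converge weakly to a zero of $M$ for all $\lambda\in(0,\bar\lambda)$. Indeed, by \eqref{almost} and Lemma \ref{lem-fne}, $\{z_k\}$ converges weakly to a point of the closed set $\Fix R_\lambda$. Moreover, $x_k=(I+\lambda B)^{-1}(z_k+d_k)$ with $d_k\to0$.

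\begin{theorem}\label{thm-main}
Let $H$ be infinite-dimensional, and let $B$ be a bounded skew operator on $H$ such that $B^*B$ is not a multiple of $I$. Let $L=\|B\|$ and $\beta>0$, and let $S$ be a $G_\delta$ subset of $[0,\infty)$. Then there are a closed subspace $V$ and a convex function $F$ with $\beta$-cocoercive gradient such that $A=N_V$ and $C=\nabla F$ satisfy
\[
\zer(A+B+C)=\{0\},\qquad\cS(A,B,C)=S .
\]
Moreover, the following hold.

\emph{(i)} If $\lambda\in(0,\bar\lambda)\cap S$, the ORFBS iterates converge strongly for every $(x_0,x_{-1})\in H^2$.

\emph{(ii)} If $\lambda\in(0,\bar\lambda)\setminus S$, they converge weakly but not strongly for all $(x_0,x_{-1})$ in an open dense subset of $H^2$. If $B$ is not compact, then $\{Bx_k\}$ also fails to converge strongly for these initial pairs.

\emph{(iii)} The FBHFS and SFRBS algorithms are strongly convergent at every admissible step size if $0\in S$, and at none if $0\notin S$.
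\end{theorem}

\begin{proof}
\emph{Choice of $V$ and $F$.} Let $\mu$ be the largest point of the essential spectrum of $G=B^*B$. Then $\mu>0$ unless $B$ is compact. By Weyl's criterion, every closed subspace of finite codimension contains unit vectors $v$ with $\ip{Gv}{v}$ arbitrarily close to $\mu$. Since $G\notin\mathbb RI$, the values $\ip{Gv}{v}$ on the unit sphere fill a nondegenerate interval. So there is a unit vector $v_0$ for which $\mu_0=\ip{Gv_0}{v_0}$ satisfies $\mu_0\neq\mu$ and $\mu_0\ge2\mu/3$. The map
\[
q(\lambda)=\frac{1+\lambda^2\mu}{1+\lambda^2\mu_0}
\]
is a homeomorphism of $[0,\infty)$ onto an interval in $(0,3/2]$. Let $f$ and $\{\eta_i\}$ be given by Section 3.2 for the $G_\delta$ set $\Sigma=q(S)$.

For $i\ge1$, choose successively a unit vector $v_i$ orthogonal to $v_l$, $Bv_l$ and $Gv_l$ for all $l<i$, such that $\mu_i=\ip{Gv_i}{v_i}$ satisfies $|\mu_i-\mu|\le\eta_i$ and $\mu_i\ge2\mu/3$. Let $V$ be the closed span of $\{v_i\}_{i\ge0}$, identified with $\ell^2$. Let $\Pi_V$ be the orthogonal projection onto $V$, and put $F=\beta^{-1}f\circ\Pi_V$. Since $B$ is skew, $\ip{Bv_i}{v_l}=0$ for all $i$ and $l$. Hence $BV\subseteq V^\perp$, so $M=N_V+C$ and $\zer M=\{0\}$.

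\emph{Computation of $\cS$.} Let $\lambda>0$. After one step, the iterates of \eqref{metric} lie in $V$. On $V$ we have $\Pi_V(I+\lambda^2G)=\diag(1+\lambda^2\mu_i)$. So \eqref{metric} reduces there to $x_{k+1}=Tx_k$, with
\[
q=q(\lambda),\qquad \pi_i=\frac{1+\lambda^2\mu_i}{1+\lambda^2\mu},\qquad\gamma=\frac{\lambda}{\beta(1+\lambda^2\mu)} .
\]
These data satisfy \eqref{P}. By Proposition \ref{prop} and Theorem \ref{thm-comp}(iii), $\lambda\in\cS$ if and only if $q(\lambda)\in\Sigma$, that is, $\lambda\in S$. In the same way, the proximal point algorithm reduces to $T$ with $P=I$ and $q=q(0)=1$. Thus $\cS=S$, and (i) and (iii) follow from Theorem \ref{thm-comp}.

\emph{Proof of} (ii). Fix $\lambda\in(0,\bar\lambda)\setminus S$. Let $W\subseteq H^2$ be the set of initial pairs that give strong convergence. We show that $W$ is closed and has empty interior. Let $\{x_k\}$ be an ORFBS sequence with chain $(z_k,w_k)$.

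Suppose first that its initial pair is a limit of pairs in $W$, and let $z_k^n$ denote the points of their chains. For each fixed $l$, the iterates up to time $l$ depend continuously on the initial pair. Applying \eqref{comp} and \eqref{b} from time $l$ gives
\[
\limsup_{n\to\infty}\ \sup_{k\ge l}\|z_k^n-z_k\|^2\le K\|x_l-x_{l-1}\|^2+K\sum_{k\ge l}\|w_k\|^2 .
\]
The right side tends to $0$ as $l\to\infty$, so $z_k\to0$. Thus $W$ is closed.

Now suppose that $(x_0,x_{-1})\in W$, and let $\rho>0$. Let $\{x_k^n\}$ start from $(x_0+\rho\ee_n,x_{-1}+\rho\ee_n)$, and put $z_k^n=x_k^n+\lambda Bx_{k-1}^n$. We have $J_{\lambda A}=\Pi_V$, $\Pi_V\ee_n=\ee_n$ and $\Pi_VB\ee_n=0$. Therefore \eqref{flat} and induction on $k$ give $x_k^n-x_k-\rho\ee_n\to0$ as $n\to\infty$, for each fixed $k$.

From time $l$ on, we compare $\{z_k^n\}$ with the chain $\tilde z_k^n=(I+\lambda B)T^k(\rho\ee_n)$ generated by \eqref{metric}. By Proposition \ref{prop}(ii) and Lemma \ref{lem-fne}, the sum $\sum_k\|\tilde w_k^n\|^2$ for this chain tends to $0$ as $n\to\infty$. Also $\|\tilde z_k^n\|\ge\|T^k(\rho\ee_n)\|_P$, so $\liminf_n\inf_k\|\tilde z_k^n\|\ge\rho$. By \eqref{comp} and \eqref{b},
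\[
\limsup_{n\to\infty}\ \sup_k\|z_{l+k}^n-\tilde z_k^n\|^2\le\|z_l\|^2+K\|x_l-x_{l-1}\|^2 .
\]
For large $l$ the right side is less than $\rho^2/4$. Hence, for large $n$, the perturbed pair is not in $W$. As $\rho$ is arbitrary, $W$ has empty interior.

Finally, $\|Bv\|^2\ge\frac23\mu\|v\|^2$ on $V$, and $x_{k+1}+d_k\in V$ with $d_k\to0$. If $\mu>0$, strong convergence of $\{Bx_k\}$ therefore implies that of $\{x_k\}$.
\end{proof}

\begin{remark}
The hypotheses are sharp in the following sense. In finite dimension, weak and strong convergence agree. If $B$ is skew and $B^*B\in\mathbb RI$, then \eqref{metric} is a proximal point algorithm, so $\cS$ is $\emptyset$ or $[0,\infty)$ for all $A$ and $C$, by Lemma \ref{lem-ppa}. If $B$ is skew and compact, then $\{Bx_k\}$ always converges strongly. In a separable space, $S$ must be a $G_\delta$ set by Theorem \ref{thm-comp}(iv).
\end{remark}

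\begin{remark}
For $S=\{0\}$, the ORFBS algorithm is the only one of the three that fails to be strongly convergent. For $S=(0,\infty)$, it is the only one that is strongly convergent. If $S$ consists of the positive irrationals, Baire's theorem gives a single initial pair whose iterates converge strongly exactly for the irrational $\lambda\in(0,\bar\lambda)$. On the other hand, in a separable space the algorithm cannot be strongly convergent exactly for the rational $\lambda\in(0,\bar\lambda)$, since these do not form a $G_\delta$ set. Table \ref{tab} summarizes the comparison.
\end{remark}

\begin{table}[htbp]\centering\small
\caption{Strong convergence for Problem 1 in a separable infinite-dimensional space.}\label{tab}
\begin{tabular}{c|c|c}
\hline
Method & Equivalent iteration & Admissible step sizes giving strong convergence\\ \hline\hline
FBHFS \eqref{fbhf} & proximal point, any step size & all or none\\ \hline
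SFRBS \eqref{sfrb} & proximal point, any step size & all or none\\ \hline
ORFBS \eqref{orfb} & Douglas-Rachford, same step size & an arbitrary $G_\delta$ set\\ \hline
\end{tabular}
\end{table}

\section{Applications}

We first show that one inactive linear constraint produces the same behavior in the primal-dual algorithm of \cite[Theorem 4.1]{YZT}.

\textbf{Problem 2.} Let $f:\ell^2\to\mathbb R$ be convex with $1$-Lipschitzian gradient, and let $a$ be the basis vector of index $0$. The task is to
\begin{equation}
\textrm{minimize } f(x)\textrm{ subject to }\ip{a}{x}\le1 .
\end{equation}
The optimality conditions have the form of Problem 1 on $\ell^2\times\mathbb R$, with $L=\beta=1$ and
\begin{equation}\label{pdops}
A(x,v)=\{0\}\times(1+N_{[0,\infty)}v),\quad B(x,v)=(va,-\ip ax),\quad C(x,v)=(\nabla f(x),0).
\end{equation}
Here $\bar\lambda=2/7$, and the primal-dual algorithm of \cite{YZT} reads
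\begin{equation}\label{pd}
\left\{\begin{aligned}
x_{k+1}&=x_k-\lambda\nabla f(x_k)-\lambda(2v_k-v_{k-1})a,\\
v_{k+1}&=(v_k+\lambda\ip a{x_k}-\lambda)_++\lambda\ip a{x_k-x_{k-1}} .
\end{aligned}\right.
\end{equation}

\begin{theorem}
For every $G_\delta$ set $S\subseteq(0,2/7)$, there is an instance of Problem 2 with unique solution $0$ such that \eqref{pd}, with $\lambda\in(0,2/7)$, is strongly convergent if and only if $\lambda\in S$. On the same instance, the FBHFS and SFRBS algorithms applied to \eqref{pdops} are strongly convergent at every admissible step size.
\end{theorem}

\begin{proof}
Apply the proof of Theorem \ref{thm-main} to $S\cup\{0\}$ and the operator $B$ in \eqref{pdops}. We may take $V=\ell^2\times\{0\}$ with its standard basis, so that $\mu_0=1$ and $\mu=\mu_i=0$ for $i\ge1$. This gives a function $f$ for which the assertions hold with $N_V$ in place of $A$.

Both inclusions have the unique solution $(0,0)$. The resolvents $J_{\lambda A}(x,v)=(x,(v-\lambda)_+)$ and $J_{\lambda N_V}(x,v)=(x,0)$ agree when $v\le\lambda$. For either inclusion and each of the three algorithms, the iterates converge weakly to $(0,0)$, by Section 3.3 and \cite{BD,MT}. So the scalar component of the argument of the resolvent tends to $0$. Every orbit for one inclusion is thus eventually an orbit for the other, and the assertions carry over.
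\end{proof}

Our second application strengthens the theorem of B\`ui and Combettes \cite{BuiC} that the Douglas-Rachford algorithm can fail to converge strongly.

\begin{theorem}
Let $H$ be separable and infinite-dimensional, let $B$ be a bounded skew operator with $B^*B\notin\mathbb RI$, and let $S\subseteq(0,\infty)$. The following are equivalent.

\emph{(i)} $S$ is a $G_\delta$ set.

\emph{(ii)} There is a proper lower semicontinuous convex function $\Phi$ with $\zer(\partial\Phi+B)\ne\emptyset$ such that
\[
x_k=J_{\lambda B}z_k,\qquad z_{k+1}=z_k-x_k+J_{\lambda\partial\Phi}(2x_k-z_k)
\]
is strongly convergent exactly for $\lambda\in S$.
\end{theorem}

\begin{proof}
Since $J_{\lambda B}$ is a linear isomorphism, $\{x_k\}$ converges strongly if and only if $\{z_k\}$ does. If (i) holds, take $V$ and $F$ from Theorem \ref{thm-main}, and let $\Phi$ equal $F$ on $V$ and $+\infty$ elsewhere. Then $\partial\Phi=A+C$, and the iteration is $z_{k+1}=R_\lambda z_k$. The converse is Theorem \ref{thm-comp}(iv) with $A=\partial\Phi$ and $C=0$.
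\end{proof}

\section{Conclusions and future works}

In a separable infinite-dimensional Hilbert space, the admissible step sizes at which the outer reflected algorithm is strongly convergent can form any $G_\delta$ set, and no other set. For the FBHFS and SFRBS algorithms the step size plays no role. When $B$ is skew, the difference comes from the metric $I+\lambda^2B^*B$, which the outer reflection introduces implicitly. Three questions remain.

(i) We determined which skew operators $B$ allow $\cS$ to be different from $\emptyset$ and $[0,\infty)$. Which nonlinear monotone Lipschitzian operators allow this?

(ii) Our results cover the algorithm of \cite{CV} only for linear $B$. Does Theorem \ref{thm-comp}(i) hold for it in general?

(iii) The time scales in \eqref{f} grow very fast, and the examples give no useful rate at the step sizes in $S$. How fast can convergence be at one step size if it is only weak at another?

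\begin{thebibliography}{99}

\bibitem{Baillon} J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$. \emph{J. Funct. Anal.}, 28:369--376, 1978.

\bibitem{BBR} J.-B. Baillon, R.E. Bruck, and S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. \emph{Houston J. Math.}, 4:1--9, 1978.

\bibitem{BC} H.H. Bauschke and P.L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BMR} H.H. Bauschke, E. Matou\v{s}kov\'a, and S. Reich. Projection and proximal point methods: convergence results and counterexamples. \emph{Nonlinear Anal.}, 56:715--738, 2004.

\bibitem{BT} H.H. Bauschke and T.T. Tung. Ces\`aro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491, 2026.

\bibitem{BD} L.M. Brice\~no-Arias and D. Davis. Forward-backward-half forward algorithm for solving monotone inclusions. \emph{SIAM J. Optim.}, 28:2839--2871, 2018.

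\bibitem{BuiC} M.N. B\`ui and P.L. Combettes. The Douglas-Rachford algorithm converges only weakly. \emph{SIAM J. Control Optim.}, 58:1118--1120, 2020.

\bibitem{BLW} M.N. B\`ui, H. Luo, and X. Wang. The Douglas-Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147, 2026.

\bibitem{CV} V. Cevher and B.C. V\~u. A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators. arXiv:1908.05912, 2019.

\bibitem{CMT} E.R. Csetnek, Y. Malitsky, and M.K. Tam. Shadow Douglas-Rachford splitting for monotone inclusions. \emph{Appl. Math. Optim.}, 80:665--678, 2019.

\bibitem{GL} A. Genel and J. Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.

\bibitem{Guler} O. G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

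\bibitem{Hundal} H.S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{LM} P.L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem{MT} Y. Malitsky and M.K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.}, 30:1451--1472, 2020.

\bibitem{Passty} G.B. Passty. Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. \emph{Houston J. Math.}, 7:103--110, 1981.

\bibitem{PS} J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. \emph{J. Convex Anal.}, 17:1113--1163, 2010.

\bibitem{QGZT} L. Qin, A. Gibali, C. Zhang, and Y. Tang. Nonlinear three-operator splitting algorithms with momentum for monotone inclusions. arXiv:2511.14050, 2025.

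\bibitem{Shehu} Y. Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.

\bibitem{YZT} H. Yu, C. Zong, and Y. Tang. An outer reflected forward-backward splitting algorithm for solving monotone inclusions. arXiv:2009.12493, 2020.

\end{thebibliography}

\end{document}
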